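# Exact eigenvectors and calibrable sets from a Rayleigh quotient flow with fixed smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feld, Aujol, Gilboa and Papadakis obtained a well-posed flow for a quotient $J/H$ of absolutely one-homogeneous functionals by replacing $H$ with its Moreau-Yosida regularization. We ask what this flow computes if the regularization is never removed. It has no steady state: its trajectories grow like $\sqrt t$, and all their limit directions are exact eigenvectors of the nonsmooth problem. For polyhedral functionals $u(t)/\sqrt t$ converges, and we identify the selected eigenvector. For graph total variation and the $\ell^1$ norm the limit takes at most three values. If $J$ is also slightly regularized, then for almost every admissible initial datum the limit is a calibrable set and a local minimizer of $J/H$. The flow thus produces a binary partition without continuation or thresholding. A graph with seven vertices shows that this last result fails when only $H$ is regularized.

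## 1 Introduction

Many models in clustering and image processing lead to minimizing a ratio

$$R(u)=\frac{J(u)}{H(u)}, \tag{1.1}$$

where $J$ and $H$ are convex and absolutely one-homogeneous on $X=\mathbb R^N$. The unknown ranges over the orthogonal complement $X_0$ of the kernel of $J$, typically the vectors of zero mean. With $\Pi$ the orthogonal projection onto $X_0$, the critical points of $R$ are the *eigenvectors*, that is, the $u\in X_0\setminus\{0\}$ for which

$$p=\lambda\,\Pi q,\qquad p\in\partial J(u),\quad q\in\partial H(u). \tag{1.2}$$

Iterative methods for (1.2) were developed in (Hein & Bühler 2010, Bresson, Laurent, Uminsky & von Brecht 2012). A flow for the Euclidean denominator was analyzed in (Aujol, Gilboa & Papadakis 2018), and related flows are surveyed in (Gilboa 2020, Bungert & Burger 2021). For general $H$, Feld, Aujol, Gilboa & Papadakis (2019) introduced the norm-preserving flow

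$$\dot u=R(u)\,\Pi q-p,\qquad p\in\partial J(u),\quad q\in\partial H(u). \tag{1.3}$$

Their existence and uniqueness theory needs $q$ to be locally Lipschitz, which excludes $H=\|\cdot\|_1$. They therefore replace $H$ by its Moreau-Yosida regularization $H^\epsilon$. We study the resulting flow, allowing $J$ to be regularized as well:

$$\dot u=Q(u)\,\Pi q-p,\qquad Q=\frac{J^\delta}{H^\epsilon},\quad p\in\partial J^\delta(u),\quad q=\nabla H^\epsilon(u). \tag{1.4}$$

Here $\epsilon>0$, $\delta\ge0$ and $J^0=J$. The case $\delta=0$ is equation (5.14) of (Feld et al. 2019). It is shown there that $Q$ does not increase and that the norm does not decrease. The limit of a trajectory is described on the assumption that it exists, and the passage $\epsilon\to0$ is left unresolved.

We ask what (1.4) computes for *fixed* $\epsilon$. One would expect a blurred eigenvector, with an error depending on $\epsilon$. There is in fact no error. The identity $H^\epsilon(ru)=rH^{\epsilon/r}(u)$ says that increasing the norm is the same as reducing the smoothing, and the flow does this by itself. The slow outward drift also selects special eigenvectors.

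Three lines of work are related to this mechanism. First, a difference of Moreau envelopes with equal parameters encodes the stationary points of the original difference (Hiriart-Urruty 1991, Themelis, Hermans & Patrinos 2020, Sun & Sun 2021). For $J-\lambda H$ this requires $\epsilon=\lambda\delta$, and hence knowledge of the eigenvalue. We work in the range $\epsilon>\lambda\delta$, where (1.4) has no steady states.

Second, divergence in norm with convergence in direction is familiar from the implicit bias of gradient descent (Soudry, Hoffer, Nacson, Gunasekar & Srebro 2018). Escaping gradient trajectories have a limit direction for $C^2$ semialgebraic potentials (Grandjean 2007) and for $C^1$ definable ones (Do, Jentzen & Kuckuck 2026). Once escape is known, the latter result applies to polyhedral functionals with $\delta>0$, but it does not identify the direction. Our direct proof also covers $\delta=0$. It uses a control function of the kind introduced by Kurdyka, Mostowski & Parusiński (2000).

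Third, generic avoidance of saddle points is usually proved by combining a thin stable set with invertibility of the dynamics (Lee, Simchowitz, Jordan & Recht 2016, Davis & Drusvyatskiy 2022). We follow that plan. Here the saddles lie at infinity, so the stable set has to be estimated directly.

### 1.1 Main contributions and plan of paper

We take initial data in the open set

$$U=\{u\in X_0\setminus\{0\}:\ \delta\,Q(u)<\epsilon\}.$$

For $\delta=0$ this is no restriction. If $\delta\max R<\epsilon$, then $U$ contains all sufficiently large vectors of $X_0$. The results are as follows.

1. For arbitrary $J$ and $H$, the norm of $u(t)$ is of order $\sqrt t$ and every limit direction solves (1.2) exactly (Theorem 2.1).
2. For polyhedral $J$ and $H$, the limit $v=\lim u(t)/\sqrt t$ exists and obeys a selection principle. Its direction lies in a finite set that does not depend on $\epsilon$ or $\delta$ (Theorem 3.1).
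3. If $J$ satisfies the co-area formula and $H=\|\cdot\|_1$, then $v$ has one positive value and one negative value, and $u(t)=\sqrt t\,v+O(1)$ (Theorem 4.1 and Corollary 4.1).
4. In the same setting with $\delta>0$, almost every trajectory selects a calibrable set. Every calibrable set with $R<\epsilon/\delta$ attracts an open set of data (Theorem 4.2). For $\delta=0$, an open set of data can select a saddle (Proposition 4.1).

Sections 2, 3 and 4 treat general, polyhedral and total variation functionals in turn. Two proofs are deferred to the appendices.

### 1.2 Mathematical notations and setting

**Functionals and envelopes.** We write $\|\cdot\|$ for the Euclidean norm. The functionals $J,H:X\to\mathbb R$ are the support functions of the compact convex sets $K_J=\partial J(0)$ and $K_H=\partial H(0)$. The set $K_J$ is a neighborhood of $0$ in $X_0$. We assume that $X_0\ne\{0\}$ and that $H>0$ on $X_0\setminus\{0\}$, and we put $\lambda_1=\min_{X_0\setminus\{0\}} R>0$. The regularization is

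$$J^\delta(u)=\max_{p\in K_J}\ \langle p,u\rangle-\tfrac\delta2\|p\|^2,$$

and $H^\epsilon$ is defined in the same way. The following standard facts apply to both.

**Properties 1.1.**

1. *We have $p\in\partial J^\delta(u)$ if and only if $p\in\partial J(u-\delta p)$. In that case $J^\delta(u)=\langle p,u\rangle-\frac\delta2\|p\|^2$.*
2. *If $p$ and $p_*$ both lie in $\partial J(u-\delta p)$, then $\langle p-p_*,u-\delta p\rangle=0$, and therefore*
$$J^\delta(u)=\langle p_*,u\rangle+\tfrac\delta2\|p-p_*\|^2-\tfrac\delta2\|p_*\|^2. \tag{1.5}$$
3. *The functional $J^\delta$ is convex and has the same zeros as $J$, and $J-J^\delta$ is bounded.*
4. *For $\delta>0$, $\nabla J^\delta(u)$ is the projection of $u/\delta$ onto $K_J$. Moreover $J^\delta(u)\le\|u\|^2/(2\delta)$, with equality when $u/\delta\in K_J$.*

**Evolution equations.** We use two results of (Brézis 1973, Theorem 3.17 and Lemma 3.3). Let $F$ be a finite convex function and $A$ a Lipschitz map. Then $\dot u\in A(u)-\partial F(u)$ has a unique global, locally Lipschitz solution for each initial datum. Along any locally Lipschitz curve, for almost every $t$, we have $\frac d{dt}F(u)=\langle p,\dot u\rangle$ for all $p\in\partial F(u)$.

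The letters $c,C$ denote positive constants independent of time. Statements involving $p(t)$ or $\dot u(t)$ are understood outside a null set of times.

**Calibrable sets.** Following (Feld et al. 2019), a *calibrable set* is a vector $w$ with exactly two values such that $\mu w\in\partial J(w)$ for some $\mu$.

## 2 Exact eigenvectors with fixed smoothing

Along a trajectory we write $r=\|u\|$, $\theta=u/r$ and $g=r\dot r$. For $\delta=0$, the well-posedness and monotonicity in the next lemma are due to (Feld et al. 2019).

**Lemma 2.1** (Properties of the flow). *For $u_0\in U$, the flow (1.4) has a unique global solution. It is Lipschitz, remains in $U$, stays away from $0$, and satisfies:*

1. $\dot Q=-\|\dot u\|^2/H^\epsilon(u)$.
2. $2g=\epsilon Q\|q\|^2-\delta\|p\|^2$.
3. $\|\dot u(t)\|\le C\|\dot u(s)\|$ *for $s\le t\le s+1$.*

*Proof.* By Properties 1.1, $Q\ge\epsilon/\delta$ near $0$ if $\delta>0$, and $Q\to\infty$ at $0$ if $\delta=0$. Hence $\{Q\le Q(u_0)\}\subset\{\|u\|\ge r_0\}$ for some $r_0>0$. When $\delta>0$, this $r_0$ is independent of $u_0\in U$.

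On $\{\|u\|\ge r_0/2\}$, convexity shows that $J^\delta$ and $H^\epsilon$ lie between $c\|u\|$ and $C\|u\|$. Both are Lipschitz, so on this set

$$c\le Q\le C,\qquad \|q\|\ge \frac{H^\epsilon(u)}{\|u\|}\ge c,\qquad |Q(u)-Q(\tilde u)|\le C\,\frac{\|u-\tilde u\|}{\|u\|}. \tag{2.1}$$

Thus $Q\,\Pi q$ has a bounded Lipschitz extension to $X_0$, and the extended equation has a unique global solution. While $\|u\|\ge r_0/2$, the chain rule gives $H^\epsilon\dot Q=\langle p-Qq,\dot u\rangle=-\|\dot u\|^2$. This proves item 1 and keeps the solution in $\{Q\le Q(u_0)\}$.

For item 2, insert $\langle q,u\rangle=H^\epsilon+\frac\epsilon2\|q\|^2$ and $\langle p,u\rangle=J^\delta+\frac\delta2\|p\|^2$ into $g=Q\langle q,u\rangle-\langle p,u\rangle$. For item 3, monotonicity of $\partial J^\delta$ and Gronwall's lemma give $\|u(t+h)-u(t)\|\le C\|u(s+h)-u(s)\|$. Divide by $h$ and let $h\to0$. $\square$

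From now on we set

$$\lambda=\lim_{t\to\infty}Q(u(t)),\qquad e(t)=Q(u(t))-\lambda.$$

Then $\lambda>0$ and $\delta\lambda<\epsilon$, and $e$ decreases to $0$.

**Theorem 2.1** (Exactness). *Let $u_0\in U$. Then*

$$c\sqrt{1+t}\le\|u(t)\|\le C\sqrt{1+t}.$$

*Moreover $R(u(t))\to\lambda$, and every cluster point of $u(t)/\|u(t)\|$ as $t\to\infty$ solves (1.2) with eigenvalue $\lambda$.*

*Proof.* The upper bound holds because $g$ is bounded. Item 1 of Lemma 2.1 then gives $\int_0^t\|\dot u\|^2\le C\sqrt{1+t}$, and hence $\int_0^t\|\dot u\|\le C(1+t)^{3/4}$. Substituting $p=Q\Pi q-\dot u$ in item 2 yields

$$2g\ge Q(\epsilon-\delta Q)\|q\|^2-C\|\dot u\|\ge c-C\|\dot u\|.$$

Integration proves the lower bound. Since $|R-Q|\le C/r$, we also get $R(u(t))\to\lambda$.

Let $t_n\to\infty$ with $\theta(t_n)\to\theta_\infty$, and put $I_n=[t_n,t_n+\sqrt{t_n}]$. By item 1,

$$\frac1{|I_n|}\int_{I_n}\|\dot u\|^2\le Ce(t_n)\to0.$$

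So $u$ moves by $o(\sqrt{t_n})$ on $I_n$, and we can choose $s_n\in I_n$ at which (1.4) holds, with $\dot u(s_n)\to0$ and $\theta(s_n)\to\theta_\infty$. Along a subsequence $p(s_n)$ and $q(s_n)$ converge, and their limits satisfy $p=\lambda\Pi q$. Finally, $p\in\partial J(\theta-\delta p/r)$ and $q\in\partial H(\theta-\epsilon q/r)$ at each time $s_n$. Subdifferentials have closed graphs, so (1.2) holds at $\theta_\infty$. $\square$

**Remark 2.1.** The strict inequality defining $U$ cannot be relaxed. If $\delta>0$ and $H$ is a norm on $X$, every small $u\in X_0\setminus\{0\}$ has $p=u/\delta$, $q=u/\epsilon$ and $\delta Q=\epsilon$. It is therefore a steady state.

## 3 Polyhedral functionals

In this section $K_J$ and $K_H$ are polytopes. We first show that the subgradients converge, using an error bound proved in Appendix A.

**Lemma 3.1** (Error bound). *Let $\lambda>0$ with $\delta\lambda<\epsilon$. There are a finite set $\Sigma\subset K_H$ and constants $\gamma,C>0$ with the following property. Let $u\in X_0$, $p\in\partial J^\delta(u)$ and $q=\nabla H^\epsilon(u)$, and suppose that $z=p-\lambda\Pi q$ satisfies $\|z\|\le\gamma$. Then for some $q_*\in\Sigma$, with $p_*=\lambda\Pi q_*$,*

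$$\|p-p_*\|+\|q-q_*\|\le C\|z\|,\qquad p_*\in\partial J(u-\delta p),\qquad q_*\in\partial H(u-\epsilon q). \tag{3.1}$$

Put $f=J^\delta(u)-\lambda H^\epsilon(u)$, which equals $eH^\epsilon(u)$ along the flow. When (3.1) holds, (1.5) gives

$$|f-f_*|\le C\|z\|^2,\qquad\text{where}\quad f_*=\tfrac\lambda2\big(\epsilon\|q_*\|^2-\delta\lambda\|\Pi q_*\|^2\big). \tag{3.2}$$

**Lemma 3.2** (Convergence of subgradients). *Let $u_0\in U$. Then $\dot u\to0$, $z\to0$, and (3.1) holds for all large $t$ with one fixed $q_*$. Both $f$ and $g$ tend to $f_*>0$. In particular*

$$r^2\sim2f_*t,\qquad c\,t^{-1/2}\le e(t)\le C\,t^{-1/2}\quad\text{for large }t. \tag{3.3}$$

*Proof.* We have $z=e\Pi q-\dot u$ and $\dot f=\langle z,\dot u\rangle$, so

$$\dot f=-\|z\|^2+e\langle q,z\rangle=-\|\dot u\|^2+e\langle q,\dot u\rangle. \tag{3.4}$$

Thus $\dot f>0$ implies $\|z\|\le Ce$. By (3.2), at late times $f$ can increase only while it is within $Ce^2$ of a fixed finite set. Hence $f$ is bounded above, and it eventually stops crossing upwards any compact interval disjoint from that set. Since $f\ge0$, it converges.

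The second expression in (3.4) now gives $\int_t^{t+1}\|\dot u\|^2\to0$. By item 3 of Lemma 2.1, $\dot u\to0$, and so $z\to0$. The continuous curve $q(t)$ therefore approaches the finite set $\Sigma$ and converges to one of its points, $q_*$. The limits of $f$ and $g$ follow from (3.2) and Lemma 2.1. Finally, $f_*>0$ because $\|q_*\|\ge c$ and $\delta\lambda<\epsilon$. $\square$

For $v\in X_0\setminus\{0\}$, define the subspace

$$L(v)=\{h\in X_0:\ \langle\cdot,h\rangle\text{ is constant on }\partial J(v)\text{ and constant on }\partial H(v)\}.$$

The *cell* of $v$ is the cone of all $w\in X_0$ with $\partial J(w)=\partial J(v)$ and $\partial H(w)=\partial H(v)$. It is contained in $L(v)$, and there are finitely many cells. If $v$ is an eigenvector, its whole cell consists of steady states of (1.3). The regularized flow singles out one ray of the cell.

**Theorem 3.1** (Convergence and selection). *Let $u_0\in U$, and let $q_*$ be as in Lemma 3.2.*

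1. *The limit $v=\lim_{t\to\infty}u(t)/\sqrt t$ exists. It satisfies $\|v\|^2=2f_*$, $q_*\in\partial H(v)$ and $\lambda\Pi q_*\in\partial J(v)$.*
2. *The vector $v$ is a positive multiple of the orthogonal projection of $q_*$ onto $L(v)$.*
3. *On the cell of $v$, the ratio $H(w)/\|w\|$ is maximal exactly on the ray of $v$. Hence $v/\|v\|$ belongs to a finite set determined by $J$ and $H$.*

*Proof.* We have $\dot e/e=-\|\dot u\|^2/f$ and $\|\dot u\|^2=g^2/r^2+r^2\|\dot\theta\|^2$. Therefore

$$\frac d{dt}\log(re)=\frac{g\,(f-g)}{f\,r^2}-\frac{r^2\|\dot\theta\|^2}{f}. \tag{3.5}$$

By (3.1), (3.2) and Lemma 2.1,

$$|f-g|\le C(\|z\|+e)\le C(\|\dot u\|+t^{-1/2}).$$

Item 1 of Lemma 2.1 gives $\int_1^\infty t^{-1/2}\|\dot u\|^2<\infty$, so $\int_1^\infty t^{-1}\|\dot u\|<\infty$ by the Cauchy-Schwarz inequality. The first term on the right of (3.5) is thus integrable at infinity. Since $\log(re)$ is bounded by (3.3), we get $\int_1^\infty t\|\dot\theta\|^2<\infty$. It follows that

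$$\int_t^{4t}\|\dot\theta\|\le\Big(\log4\int_t^\infty s\|\dot\theta(s)\|^2\,ds\Big)^{1/2}\to0. \tag{3.6}$$

Let $t_n\to\infty$ with $\theta(t_n)\to\theta_\infty$, and let $\Pi_L$ be the orthogonal projection onto $L=L(\theta_\infty)$. By (3.6), $\theta\to\theta_\infty$ uniformly on $[t_n,4t_n]$.

A polyhedral functional satisfies $\partial J(x)\subset\partial J(\theta_\infty)$ for $x$ near $\theta_\infty$. So for large $n$, (3.1) gives $p,p_*\in\partial J(\theta_\infty)$ and $q,q_*\in\partial H(\theta_\infty)$ throughout $[t_n,4t_n]$. On this interval

$$\Pi_L\dot u=Q\,\Pi_Lq_*-\Pi_Lp_*=e\,\Pi_Lq_*.$$

Integrate over the interval and divide by $r(t_n)$. By (3.3), the left side tends to $2\theta_\infty-\theta_\infty=\theta_\infty$. Hence $\Pi_Lq_*\ne0$ and $\theta_\infty=\Pi_Lq_*/\|\Pi_Lq_*\|$.

There are finitely many subspaces $L$, so the cluster set of $\theta$ is finite. It is also connected, so it is a single point. Together with (3.1) and (3.3), this proves items 1 and 2.

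For $w$ in the cell of $v$ we have $H(w)=\langle\Pi_Lq_*,w\rangle$. Item 3 is then the equality case of the Cauchy-Schwarz inequality. $\square$

## 4 Total variation and calibrable sets

We now take $H=\|\cdot\|_1$. We assume that the kernel of $J$ consists of the constants and that $J$ satisfies the co-area formula $J(u)=\int_{\mathbb R}J(\mathbf 1_{u>s})\,ds$. The main example is the total variation of a connected graph,

$$J(u)=\sum_{i<j}w_{ij}|u_i-u_j|.$$

Any such $J$ is linear on each cone of vectors with a given ordering, so it is polyhedral.

If $p\in\partial J(x)$, then

$$\langle p,\mathbf 1_{x>s}\rangle=J(\mathbf 1_{x>s})\quad\text{for all }s \tag{4.1}$$

(Feld et al. 2019, Proposition 3.1). Indeed, the left side is at most the right side, and these two step functions have the same integral. Call a vector a *function of $x$* if it is constant on the level sets of $x$. By (4.1),

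$$p,p'\in\partial J(x)\quad\Longrightarrow\quad p-p'\text{ is orthogonal to every function of }x. \tag{4.2}$$

Replacing $u(t)$ by $u(\epsilon t)/\epsilon$ changes $(\epsilon,\delta)$ into $(1,\delta/\epsilon)$. We therefore work with $\epsilon=1$ in the lemmas and proofs. Then $\delta Q\le\delta Q(u_0)<1$ and $q=T(u)$, where $T$ clips each coordinate to $[-1,1]$.

### 4.1 Rounding

Let $v$ be the limit in Theorem 3.1, and put $P=\{v>0\}$, $M=\{v<0\}$ and $Z=\{v=0\}$. The sets $P$ and $M$ are nonempty, with $q_*=1$ on $P$ and $q_*=-1$ on $M$.

**Theorem 4.1** (Rounding). *For every $u_0\in U$, the limit $v$ is a positive multiple of*

$$\frac{\mathbf 1_P}{|P|}-\frac{\mathbf 1_M}{|M|}.$$

*If $Z=\emptyset$, then $v$ is a calibrable set and a local minimizer of $R$ on $X_0$. If $Z\ne\emptyset$, then $v$ is not a local minimizer.*

*Proof.* Let $A$ and $B$ be level sets of $v$, both in $P$ or both in $M$, and put $h=\mathbf 1_A/|A|-\mathbf 1_B/|B|$. Every element of $\partial H(v)$ is orthogonal to $h$. With (4.2), this shows that $h\in L(v)$ and $\langle q_*,h\rangle=0$. Theorem 3.1 gives $\langle v,h\rangle=0$, so $A=B$. The form of $v$ follows because its mean is zero.

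If $Z=\emptyset$, then $\Pi q_*$ is a positive multiple of $v$, so $v$ is calibrable. Near $v$ in $X_0$ we have $J\ge\lambda\langle q_*,\cdot\rangle=\lambda H$, so $v$ is a local minimizer.

If $Z\ne\emptyset$, take $h=\Pi\mathbf 1_Z$. For small $s>0$,

$$J(v+sh)+J(v-sh)=2J(v),\qquad H(v+sh)+H(v-sh)>2H(v).$$

Hence one of the values $R(v\pm sh)$ is smaller than $R(v)$. $\square$

**Remark 4.1.** The first argument also applies to the Cheeger denominator $H(u)=\min_{a\in\mathbb R}\|u-a\mathbf 1\|_1$, with $A$ and $B$ on the same side of a median of $v$. In that case too, $v$ takes at most three values.

### 4.2 Dynamics at large times

We call $P$, $M$ and the level sets of $q_*$ within $Z$ the *blocks*. Those contained in $Z$ are the *inner blocks*. We order the blocks with $P$ at the top, then the inner blocks by decreasing $q_*$, then $M$. The vector $p_*$ is constant on each block. We write

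$$x=u-\delta p,\qquad \eta=p-p_*,$$

so that $p,p_*\in\partial J(x)$ for large $t$.

**Lemma 4.1** (Freezing of $p$). *For large $t$, we have $x_i>x_j$ whenever $i$ lies in a higher block than $j$, and $\eta$ has zero sum on each block. If $\delta=0$, then $\eta=0$ for large $t$. If $\delta>0$, then $\eta$ decays exponentially.*

*Proof.* If $v_i>v_j$, then $x_i-x_j\to\infty$. If $q_{*,i}>q_{*,j}$, then eventually $u_i-u_j\ge q_i-q_j$, and so

$$x_i-x_j\ge q_i-q_j-\delta(p_i-p_j)\longrightarrow(1-\delta\lambda)(q_{*,i}-q_{*,j})>0.$$

This proves the ordering. Consequently the indicators of the blocks, the vector $p_*$ and the vector $T(x+\delta p_*)$ are functions of $x$. By (4.2) they are all orthogonal to $\eta$. Thus

$$\langle\eta,\dot u\rangle=Q\big\langle\eta,\,T(x+\delta p)-T(x+\delta p_*)\big\rangle-\|\eta\|^2\le-(1-\delta Q)\|\eta\|^2.$$

The left side is the derivative of $J^\delta(u)-\langle p_*,u\rangle$. By (1.5), it equals $0$ if $\delta=0$ and $\frac\delta2\frac d{dt}\|\eta\|^2$ if $\delta>0$. $\square$

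The next lemma says that the coordinates in $Z$ end up in the quadratic region of $H^\epsilon$. This needs care because $q_*$ may equal $\pm1$ on part of $Z$.

**Lemma 4.2** (The zero set). *Suppose $Z\ne\emptyset$. Then:*

1. *On $Z$ we have $u=q_*+O(t^{-1/2})$, and $|u|<1$ for large $t$.*
2. *For large $t$, the vector $x$ is constant on each inner block.*

*Proof.* 1. Put $y=u|_Z$ and $\omega=(|P|-|M|)/(|P|+|M|)\in(-1,1)$. The matrix $D=I-N^{-1}\mathbf 1\mathbf 1^\top$ on $\mathbb R^Z$ is positive definite. For large $t$ we have $q=q_*$ outside $Z$, so $(\Pi q)|_Z=D(T(y)-\omega\mathbf 1)$. The flow on $Z$ therefore reads

$$\dot y=Q\,D\big(T(y)-\hat y\big)-\eta|_Z,\qquad \hat y=\frac{\lambda\,q_*|_Z+e\,\omega\mathbf 1}{\lambda+e}.$$

We have $|\hat y_i|\le1-c_0e$ for some $c_0>0$. Also $\|\dot{\hat y}\|\le C|\dot e|=Ce\|\dot u\|^2/f=o(e)$, and $\eta=o(e)$ by Lemma 4.1.

Let $d=y-\hat y$ and $\rho=\langle D^{-1}d,d\rangle^{1/2}$. The map $T$ is nondecreasing, and it is the identity within distance $c_0e$ of $\hat y_i$. Hence

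$$\big(T(y_i)-\hat y_i\big)\,d_i\ge|d_i|\min(|d_i|,c_0e).$$

Summing over $i$, we find that wherever $\rho>0$,

$$\dot\rho\ge c\min(\rho,e)-o(e).$$

Fix $a\in(0,1)$, and suppose that $\rho>ae$ at a sufficiently late time. As long as this inequality holds, $\dot\rho\ge cae/2$. Since $e$ decreases, the inequality persists forever, and (3.3) forces $\rho$ to grow at least like $\sqrt t$. This contradicts $v|_Z=0$.

Hence $\rho=o(e)$. It follows that $y=q_*|_Z+O(e)$ and $|y_i|\le1-c_0e+o(e)<1$.

2\. Suppose that at a late time $t_0$ the vector $x$ is not constant on an inner block $B$. Let $A\subsetneq B$ be the set where $x(t_0)|_B$ is maximal, and let $E$ be the union of the blocks above $B$. Then $E\cup A$ is an upper level set of $x(t_0)$. By (4.1), for all $t\ge t_0$,

$$\langle p_*,\mathbf 1_{E\cup A}\rangle=J(\mathbf 1_{E\cup A})\ge\langle p(t),\mathbf 1_{E\cup A}\rangle.$$

Since $\eta$ has zero sum on $E$, this gives $\langle\eta(t),\mathbf 1_A\rangle\le0$.

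Put $h=\mathbf 1_A-\frac{|A|}{|B|}\mathbf 1_B$. By item 1, $q=u$ on $B$, so

$$\tfrac d{dt}\langle u,h\rangle=Q\langle u,h\rangle-\langle\eta,\mathbf 1_A\rangle\ge Q\langle u,h\rangle.$$

The vector $h$ is a function of $x(t_0)$ and is orthogonal to $p_*$. By (4.2), $\langle u(t_0),h\rangle=\langle x(t_0),h\rangle>0$. So $\langle u,h\rangle$ grows exponentially, contradicting item 1. $\square$

**Corollary 4.1** (Bounded remainder). *For every $u_0\in U$, we have $u(t)=\sqrt t\,v+O(1)$.*

*Proof.* If $i,j$ are both in $P$ or both in $M$, then eventually $\dot u_i-\dot u_j=\eta_j-\eta_i$, which is integrable. The coordinates in $Z$ are bounded and $u$ has zero mean. So $u$ stays within bounded distance of the ray of $v$.

Lemmas 2.1, 4.1 and 4.2 also give $g=f_*+O(t^{-1/2})$. Hence $r=\|v\|\sqrt t+O(1)$. $\square$

### 4.3 Generating calibrable sets

We can now determine which directions attract a set of initial data of positive measure.

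**Theorem 4.2** (Calibrable sets are the attractors). *Let $\delta>0$.*

1. *For all $u_0\in U$ outside a set of Hausdorff dimension at most $N-2$, the limit $v$ is a calibrable set and a local minimizer of $R$. In particular, this holds almost everywhere in $U\subset X_0$.*
2. *If $w$ is a calibrable set with $\delta R(w)<\epsilon$, then $v$ is a positive multiple of $w$ for a nonempty open set of initial data in $U$.*

*Proof.* 1. By Theorem 4.1, we must bound the set of data for which $Z\ne\emptyset$. Fix one of the finitely many ordered partitions into blocks with $Z\ne\emptyset$. Put $\kappa=1-|Z|/N$, and fix a large number $r_1$.

Let $\mathcal B_n$ be the set of $u_0\in U$ that produce this partition and satisfy, for all $t\ge n$:

- $\|u\|\ge r_1$;
- $u>1$ on $P$, $u<-1$ on $M$, and $|u|<1$ on $Z$;
- $x$ strictly respects the order of the blocks and is constant on each inner block.

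By Lemmas 4.1 and 4.2, every datum producing this partition lies in some $\mathcal B_n$.

Let $W$ be the span of the vectors $\Pi\mathbf 1_B$, where $B$ ranges over the inner blocks. Its elements are constant on each inner block and on $P\cup M$. Its orthogonal complement $W'$ in $X_0$ consists of the vectors with zero sum on each inner block, and $\dim W'\le N-2$.

Take two trajectories $u,\tilde u$ starting in $\mathcal B_n$. Write $\xi=u-\tilde u=\xi_1+\xi_2$ with $\xi_1\in W$ and $\xi_2\in W'$, and put $\pi=p-\tilde p$. For $t\ge n$, (2.1) gives

$$\dot\xi=Q(u)\,\Pi(\mathbf 1_Z\xi)-\pi+b,\qquad\|b\|\le C\|\xi\|/r_1,$$

where $C$ is uniform over $U$. We need three observations.

- Since $\xi_1$ has zero mean and is constant outside $Z$, the Cauchy-Schwarz inequality gives $\|\mathbf 1_Z\xi_1\|^2\ge\kappa\|\xi_1\|^2$.
- By (4.1), $\pi$ has zero sum on every block. Hence $\langle\pi,\xi_1\rangle=0$.
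- We have $\xi=(x-\tilde x)+\delta\pi$, and $x-\tilde x$ is constant on inner blocks. Hence $\xi_2=\delta\pi$ on $Z$. By monotonicity of $\partial J$,
$$\langle\pi,\xi_2\rangle=\langle\pi,\xi\rangle\ge\delta\|\pi\|^2\ge\delta^{-1}\|\mathbf 1_Z\xi_2\|^2\ge Q\|\mathbf 1_Z\xi_2\|^2.$$

Put $\Theta=\|\xi_1\|^2-\|\xi_2\|^2$. Since $Q\ge\lambda\ge\lambda_1$, these observations yield

$$\begin{aligned}\tfrac12\dot\Theta&=Q\|\mathbf 1_Z\xi_1\|^2-Q\|\mathbf 1_Z\xi_2\|^2+\langle\pi,\xi_2\rangle+\langle b,\xi_1-\xi_2\rangle\\&\ge\kappa\lambda_1\|\xi_1\|^2-\frac C{r_1}\|\xi\|^2.\end{aligned}$$

Choose $r_1\ge2C/(\kappa\lambda_1)$. Then $\dot\Theta\ge\kappa\lambda_1\Theta$. But $\Theta=O(t)$ by Theorem 2.1, so $\Theta(n)\le0$.

We have shown that $\|\xi_1(n)\|\le\|\xi_2(n)\|$ for every pair of such trajectories. Thus $\{u(n):u_0\in\mathcal B_n\}$ is a Lipschitz graph over a subset of $W'$.

Because $\delta>0$, the whole vector field of (1.4) is Lipschitz on $U$. Gronwall's lemma, applied backwards in time, shows that $u_0\mapsto u(n)$ has a Lipschitz inverse. So $\mathcal B_n$ has dimension at most $N-2$. A countable union over $n$ and over the partitions proves item 1.

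2\. Put $\sigma=\operatorname{sign}(w)$, and rescale $w$ so that $w=\Pi\sigma$. Then $\|w\|^2=\|w\|_1$, so $\mu w\in\partial J(w)$ with $\mu=R(w)$. By Properties 1.1, $\mu w\in\partial J^\delta(sw)$ for $s>\delta\mu$. Consider the open half-cylinder

$$\mathcal C=\{sw+\xi:\ s>s_0,\ \xi\in X_0,\ \xi\perp w,\ \|\xi\|<1\}.$$

For large $s_0$ we have $\mathcal C\subset U$ and $q=\sigma$ on $\mathcal C$. We also have $Q\ge\mu$ there, because

$$J^\delta(u)\ge\mu\langle w,u\rangle-\tfrac12\delta\mu^2\|w\|^2\ge\mu\big(\langle\sigma,u\rangle-\tfrac N2\big)=\mu H^\epsilon(u).$$

A trajectory $u=sw+\xi$ in $\mathcal C$ therefore satisfies

$$\|w\|^2\dot s\ge Q\|w\|^2-J(w)\ge0,\qquad \tfrac12\tfrac d{dt}\|\xi\|^2=-\langle p-\mu w,\,u-sw\rangle\le0.$$

It never leaves $\mathcal C$, so its limit direction is that of $w$. $\square$

The proof of item 1 uses invertibility of the flow, which is lost when $\delta=0$. The conclusion then fails, as we show in Appendix B.

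**Proposition 4.1** (Smoothing $J$ is necessary). *There is a connected weighted graph on seven vertices with the following property. For $\delta=0$ and any $\epsilon>0$, a nonempty open set of initial data has a three-valued limit $v$, which is not a local minimizer of $R$.*

## 5 Conclusion

The Moreau-Yosida regularized Rayleigh quotient flow solves the nonsmooth eigenvalue problem without any limit in the regularization parameter. Its effective smoothing decays like $t^{-1/2}$, and for total variation the accompanying drift rounds the solution. When both functionals are regularized, the directions that attract a subset of $U$ of positive measure are exactly the calibrable sets with $R<\epsilon/\delta$.

These limits are local minimizers, and we make no claim of global optimality. For non-polyhedral functionals we have described only the cluster points of the direction. Time discretizations of (1.4) are not analyzed here.

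## A Proof of Lemma 3.1

We use the error bound of (Hoffman 1952): if $\Gamma$ is a polyhedron and $A$ is a linear map with $\Gamma\cap\ker A\ne\emptyset$, then $\operatorname{dist}(\zeta,\Gamma\cap\ker A)\le C\|A\zeta\|$ for all $\zeta\in\Gamma$.

*Proof.* For faces $F$ of $K_J$ and $G$ of $K_H$, consider

$$\Gamma_{F,G}=\{(u,p,q)\in X_0\times F\times G:\ F\subset\partial J(u-\delta p),\ \ G\subset\partial H(u-\epsilon q)\}.$$

This is a polyhedron, since each inclusion says that a point lies in the normal cone of a face. Every triple in the lemma belongs to $\Gamma_{F,G}$ with $F=\partial J(u-\delta p)$ and $G=\partial H(u-\epsilon q)$.

The linear map $(u,p,q)\mapsto z$ sends each of these finitely many polyhedra onto a closed set. So there is $\gamma>0$ such that, if $\|z\|\le\gamma$, the same polyhedron contains a triple with $z=0$. Hoffman's bound provides such a triple $(u_*,p_*,q_*)$ within distance $C\|z\|$ of $(u,p,q)$. Since $p_*\in F$ and $q_*\in G$, this gives (3.1).

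It remains to show that each pair $(F,G)$ determines at most one $q_*$. Let $(\Delta u,\Delta p,\Delta q)$ be the difference of two triples in $\Gamma_{F,G}$ with $z=0$. Then

$$\langle\Delta p,\Delta u-\delta\Delta p\rangle=0,\qquad\langle\Delta q,\Delta u-\epsilon\Delta q\rangle=0,\qquad\Delta p=\lambda\Pi\Delta q.$$

Hence

$$\lambda\epsilon\|\Delta q\|^2=\lambda\langle\Delta q,\Delta u\rangle=\langle\Delta p,\Delta u\rangle=\delta\lambda^2\|\Pi\Delta q\|^2.$$

Since $\delta\lambda<\epsilon$, we get $\Delta q=0$. $\square$

## B Proof of Proposition 4.1

*Proof.* By scaling, take $\epsilon=1$.

**Reduction to the total variation flow.** Let $y(s)\in X_0$ solve $y'=-p$ with $p\in\partial J(y)$. While $\|y\|\ge1$, put

$$u=\frac y{\|y\|^2},\qquad dt=\frac{ds}{\|y\|^2}. \tag{B.1}$$

Then $\|u\|\le1$, so $q=u$ and $Q(u)=2J(y)$. Differentiating gives $\dot u=2J(y)u-p$, so $u$ solves (1.4).

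**The graph.** The vertices are $1,1',2,2',3,4,5$, and the nonzero weights are

$$w_{11'}=1,\quad w_{12}=w_{1'2'}=2,\quad w_{23}=w_{2'3}=1,\quad w_{24}=w_{2'4}=4,\quad w_{35}=8,\quad w_{45}=2.$$

A vector with $y_1=y_{1'}$ and $y_2=y_{2'}$ is written $(y_1,\dots,y_5)$. The following table describes a piecewise linear solution of the total variation flow.

| $s$ | $y(s)$ | order just after time $s$ | $p$ just after time $s$ |
|---|---|---|---|
| $0$ | $(6,32,32,-54,-54)$ | $y_2=y_3>y_1>y_4=y_5$ | $(-2,\frac{20}3,\frac{20}3,-8,-8)$ |
| $3$ | $(12,12,12,-30,-30)$ | $y_1>y_2>y_3>y_4=y_5$ | $(2,3,6,-8,-8)$ |
| $6$ | $(6,3,-6,-6,-6)$ | $y_1>y_2>y_4>y_3=y_5$ | $(2,3,-2,-6,-2)$ |
| $7$ | $(4,0,-4,0,-4)$ | $y_1>y_2=y_4>y_3=y_5$ | $(2,0,-2,0,-2)$ |

To check it, recall that $p\in\partial J(y)$ if $p_i=\sum_j\phi_{ij}$, where $\phi$ is antisymmetric, $|\phi_{ij}|\le w_{ij}$, and $\phi_{ij}=w_{ij}$ whenever $y_i>y_j$. On edges whose endpoints have equal values, take $\phi_{23}=\phi_{2'3}=2/3$ in the first row, $\phi_{24}=\phi_{2'4}=1$ in the last row, and $\phi=0$ otherwise.

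**Nearby solutions join a multiple of this one.** Let $V\subset X_0$ be the plane of vectors that are constant on each of the groups $\{1,1'\}$, $\{2,2',3\}$ and $\{4,5\}$. Let $p^0\in V$ be the subgradient in the first row.

In that row $|\phi_{ij}|<w_{ij}$ on every edge inside a group, and each group is connected. Hence, near $y(0)$,

$$J=\langle p^0,\cdot\rangle+\psi,$$

where $\psi$ is convex, positively homogeneous and invariant under translation by $V$, and $\psi\ge c\operatorname{dist}(\cdot,V)$ on $X_0$. Along any solution $\tilde y$ near $y(0)$,

$$\tfrac12\tfrac d{ds}\operatorname{dist}(\tilde y,V)^2=-\psi(\tilde y)\le-c\operatorname{dist}(\tilde y,V).$$

So every solution starting close enough to $y(0)$ reaches $V$ after a short time, at a point close to $y(0)$.

It then moves with velocity $-p^0$ until the two upper groups meet. Since the mean is zero, the meeting point is $\mu\,y(3)$ with $\mu$ close to $1$. By homogeneity and uniqueness, the solution goes on to reach $\mu\,y(7)$. Its norm is nonincreasing and ends at $8\mu>1$, so (B.1) applies throughout.

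**The limit.** Inversion is a homeomorphism of $X_0\setminus\{0\}$. So an open set of initial data for (1.4) reaches the ray of $\bar v=(1,0,-1,0,-1)$ in finite time.

At a point $a\bar v$ with $a>0$, we have $\Pi q=T(a)\bar v$ and $2\bar v\in\partial J(a\bar v)$. The scalar equation $\dot a=Q(a\bar v)T(a)-2$, whose right side is positive, therefore gives a solution of (1.4) on this ray. By uniqueness the trajectory stays there. Thus $v$ is a positive multiple of $\bar v$, and it is not a local minimizer by Theorem 4.1. $\square$
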